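# Central Node or Complete Core? A Leaf-Independent Threshold for Fastest Distributed Consensus on Petal Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Copies of a rooted graph, called a leaf, can be assembled into a network by merging their roots into a central node or by joining their roots in a complete core. We determine which network averages faster when each has its optimal nonnegative edge weights. The answer is the same for every leaf: the central node is strictly faster with two, three or four copies, and the complete core is strictly faster with five or more. For the same weight model we extend the comparison to other cores, and prove that contracting a block of at most four nodes never slows down a network. If negative edge weights are allowed, the threshold remains valid for tree leaves and layered leaves, but we construct a leaf for which it fails.**

*Index Terms*— **Distributed Consensus, Petal Networks, Weight Optimization, Semidefinite Programming.**

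## I. INTRODUCTION

The Fastest Distributed Consensus (FDC) problem asks for the weights under which linear averaging on a given network converges most quickly. It is a semidefinite program [2], so any two particular networks can be compared numerically. Comparing two whole families is harder, since the optimal weights are seldom known explicitly.

In [1], Jafarizadeh studies two ways of assembling $n$ copies of a leaf. In a symmetric Petal network the copies share their root. In a Complete Cored Symmetric (CCS) Petal network their roots form a complete graph. He obtains optimal weights for leaves made of parallel paths or glued trees, and recommends the complete core because its rate does not depend on $n$. Yet the central node is faster in all fourteen cases tabulated there. This raises a question: from how many leaves on is the core better, and how does that number depend on the leaf?

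The closest other work is [3], where both configurations are solved for path branches and compared numerically. In that comparison the central node is an additional node, so the branches differ in length by one edge. Explicit solutions are also known for further special branches [4], paths of unequal length [5] and multipartite cores [6]. The recent papers [7, 8] study the Fiedler eigenvalue of glued graphs with given weights. We know of no comparison of the optimized rates for arbitrary leaves.

We prove that, with nonnegative edge weights, the core is better exactly when $n\ge5$, whatever the leaf. All cases tabulated in [1] have $n\le4$. The leaf need not be symmetric or bipartite, and its optimal weights are never computed. Instead we convert an optimal solution for one network into a bound for the other.

One direction uses the embedding form of the dual program, as in [9, 10, 11], with a folding argument in the spirit of [10]. The other uses path routings, a standard tool for bounding spectral gaps [12, 13]. Its main new ingredient is a bound on the cost of aligning a vector-valued flow at the root (Lemma 4).

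Section II fixes notation and recalls the tools. Section III states the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

### *A. Distributed Consensus*

Let $G$ be a connected graph with at least two nodes. Edge weights $w$ define a Laplacian $L$ by
$$x^TLx=\sum_{uv\in E(G)}w_{uv}(x_u-x_v)^2,$$
and the iteration $x(t+1)=(I-L)x(t)$. Let $\lambda_2$ and $\lambda_{\max}$ be the extreme eigenvalues of $L$ on $\mathbf 1^\perp$. Convergence requires $\lambda_2>0$. Among weights with this property, put
$$\kappa(G)=\min_{w\ge0}\frac{\lambda_{\max}}{\lambda_2},\qquad \kappa_\pm(G)=\min_{w\ \mathrm{real}}\frac{\lambda_{\max}}{\lambda_2}.$$

Rescaling $w$ shows that the optimal Second Largest Eigenvalue Modulus (*SLEM*) of $I-L$ is $(\kappa-1)/(\kappa+1)$, and likewise for $\kappa_\pm$. The diagonal of $I-L$ may be negative in both problems. Unless stated otherwise, *faster* means having strictly smaller $\kappa$.

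### *B. Symmetry of Petal Networks*

A *leaf* $H$ is any connected graph with at least two nodes and a root $o$. For $n\ge2$, the Petal network $P_n(H)$ consists of $n$ copies of $H$ with their roots merged. For a connected graph $\Gamma$ on $n$ nodes, $\Gamma\circ H$ consists of $n$ disjoint copies of $H$ whose roots are joined according to $\Gamma$. The CCS Petal network is $K_n\circ H$.

From now on $L$ denotes a weighted Laplacian of $H$, and $L^D$ is $L$ without the row and column of $o$. We write $\delta_v$ for the unit vector at $v$. The diagonal matrix $M_n$ has $1/n$ at $o$ and ones elsewhere.

*Lemma 1.* The numbers $1/\kappa(P_n(H))$ and $1/\kappa(K_n\circ H)$ are the largest $\lambda$ for which some nonnegative weights on $H$ satisfy, respectively,
$$L^D\succeq\lambda I,\qquad L\preceq M_n, \tag{1}$$
$$\lambda I\preceq L+c\,\delta_o\delta_o^T\preceq I\quad\text{for some }c>0. \tag{2}$$
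The same holds for $\kappa_\pm$ with real weights. Moreover, if $H$ has $m+1$ nodes, then
$$\kappa(P_n(H))\ge\kappa_\pm(P_n(H))\ge nm+1. \tag{3}$$

*Proof.* By convexity, optimal weights may be taken invariant under automorphisms [14]. As in [1], the Laplacian of $P_n(H)$ then splits into $M_n^{-1/2}LM_n^{-1/2}$ and $n-1$ copies of its principal submatrix $L^D$. The Laplacian of $K_n\circ H$ splits into $L$ and $n-1$ copies of $L+c\,\delta_o\delta_o^T$, where $c/n$ is the weight of a core edge. Testing on $\mathbf 1$ shows that $c>0$. Interlacing gives (1) and (2).

Let $d$ be the total weight of the edges of $H$ at $o$. Testing the first inequality of (1) on $\mathbf 1$ gives $\lambda\le d/m$. Testing the second on the vector equal to $-nm$ at $o$ and $1$ elsewhere gives $d(nm+1)\le m$. This proves (3). ∎

### *C. Semidefinite Programming*

We use the fact that a strictly feasible semidefinite program with finite value has a dual with the same value, and that the dual value is attained [15].

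A *certificate* on $G$ is a pair $(F,Z)$ of maps from the nodes into Euclidean spaces such that
$$|F_u-F_v|\le|Z_u-Z_v|\quad\text{for every edge }uv.$$
Write $\|Z\|^2=\sum_v|Z_v|^2$ and
$$\operatorname{Var}F=\min_z\sum_v|F_v-z|^2=\|F\|^2-\frac{|\sum_vF_v|^2}{|V(G)|}.$$

*Lemma 2.* Every certificate satisfies $\operatorname{Var}F\le\kappa(G)\|Z\|^2$. Equality holds for some certificate with $Z\ne0$, which we call optimal.

*Proof.* For nonnegative weights,
$$\lambda_2\operatorname{Var}F\le\sum w_{uv}|F_u-F_v|^2\le\sum w_{uv}|Z_u-Z_v|^2\le\lambda_{\max}\|Z\|^2.$$
The program that minimizes $t$ subject to $w\ge0$, $\lambda_2\ge1$ and $\lambda_{\max}\le t$ is strictly feasible. With its two dual matrices written as Gram matrices, its dual maximizes $\operatorname{Var}F$ over certificates with $\|Z\|=1$. ∎

## III. MAIN RESULTS

### *A. Central Node versus Complete Core*

*Theorem 1.* For every leaf $H$, with nonnegative edge weights,
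$$\kappa(P_n(H))<\kappa(K_n\circ H)\quad\text{for }n=2,3,4,$$
$$\kappa(P_n(H))>\kappa(K_n\circ H)\quad\text{for }n\ge5.$$

Table 1 illustrates the theorem for the two shortest paths, using the weights of [3].

| Leaf | $P_2$ | $P_3$ | $P_4$ | Complete core, any $n$ | $P_5$ |
|---|---|---|---|---|---|
| One edge | 0.5000 | 0.6000 | 0.6667 | 0.7071 | 0.7143 |
| Two edges | 0.8090 | 0.8385 | 0.8604 | 0.8660 | 0.8772 |

Table 1. Optimal *SLEM* for path leaves rooted at one end.

### *B. General Cores*

Theorem 1 follows from a comparison that also covers sparse cores.

*Theorem 2.* Let $H$ be any leaf and $\Gamma$ a connected graph on $n\ge2$ nodes. Put $\kappa=\kappa(P_n(H))$, $\gamma=\kappa(\Gamma)$ and
$$n^*=(1+\sqrt\gamma)^2\,\frac{\kappa}{\kappa-\gamma},$$
with $n^*=\infty$ if $\kappa\le\gamma$.

(a) If $\Gamma$ is vertex-transitive and $n<n^*$, then $P_n(H)$ is faster than $\Gamma\circ H$.

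(b) If $n\ge n^*+1/8$, then $\Gamma\circ H$ is faster than $P_n(H)$. For bipartite $H$, the condition $n>n^*$ suffices.

*Corollary 1.* If $n\ge\gamma+(1+\sqrt\gamma)^2$, the core $\Gamma$ is faster than the central node for every leaf. If $\Gamma$ is vertex-transitive, the central node is faster for every leaf if and only if $n\le(1+\sqrt\gamma)^2$.

For $K_n$ we have $\gamma=1$, and the two bounds are $5$ and $4$. This is Theorem 1.

The corollary also shows that the Petersen graph ($n=10$, $\gamma\le5/2$) beats the central node for every leaf. So does each hypercube of dimension $d\ge4$, for which $\gamma\le d$. A ring always loses, since it has $\sqrt\gamma\ge n/\pi$ and $(1+n/\pi)^2\ge4n/\pi>n$.

### *C. Unequal Leaves*

*Theorem 3.* Let $H_1,\dots,H_n$, with $2\le n\le4$, be connected rooted graphs, not all single nodes. Form $P$ by merging their roots, and form $C$ by joining their roots by any connected graph. Then $\kappa(P)\le\kappa(C)$.

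In particular, contracting a bridge, or any block of at most four nodes, never increases $\kappa$, provided at least two nodes remain. By Theorem 1, four cannot be replaced by five.

### *D. Negative Edge Weights*

The formulation in [1, 2] permits negative edge weights, although all optimal edge weights found in [1] are positive. Divide a leaf into layers by distance from the root. Call it *layered* if nodes in the same layer have equally many neighbors in the preceding layer, and equally many in the next. The parallel-path leaves and the symmetric and asymmetric glued trees of [1] are layered.

*Theorem 4.*

(a) If $H$ is a tree or is layered, Theorem 1 holds with $\kappa_\pm$ in place of $\kappa$.

(b) If the root of $H$ has degree one, Theorem 1 holds for $\kappa_\pm$ with non-strict inequalities.

(c) There is a leaf $H$ with $\kappa_\pm(K_4\circ H)<\kappa_\pm(P_4(H))$.

Thus the sign restriction cannot be removed from Theorem 1.

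## IV. PROOF OF MAIN RESULTS

In subsections A and B we use the notation of Theorem 2 and put $\theta=\sqrt\gamma\ge1$.

### *A. When the Central Node Is Faster*

We prove Theorem 2(a). Take an optimal certificate $(F,Z)$ on $P_n(H)$, translated so that $F_o=0$. Put $f_v=|F_v|$ and $g=|Z_o|$. Then $(f,Z)$ is a certificate and $\|f\|^2\ge\kappa\|Z\|^2$.

Share the term $g^2$ equally among the copies of $H$. If $Z$ vanishes on a copy, so does $f$. Hence some copy satisfies
$$\sum_{v\ne o}f_v^2\ \ge\ \kappa\Big(\frac{g^2}{n}+\sum_{v\ne o}|Z_v|^2\Big)>0. \tag{4}$$
We restrict to this copy and construct a certificate $(h,Y)$ on $H$, with $h$ real-valued, such that
$$h_o=\theta|Y_o|,\qquad \|h\|^2>\kappa\|Y\|^2. \tag{5}$$
Away from the root, put $Y_v=Z_v$.

If $g>0$, put
$$\tau=\frac g{1+\theta},\qquad Y_o=\frac{Z_o}{1+\theta},\qquad h_v=\max(f_v,\theta\tau).$$
Only the edges $ov$ need checking. For these,
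$$f_v\le|Z_v-Z_o|\le|Y_v-Y_o|+\theta\tau,$$
so $0\le h_v-h_o\le|Y_v-Y_o|$. By (4) and $n<n^*$,
$$\|h\|^2-\kappa\|Y\|^2\ge\tau^2\Big(\frac{\kappa(1+\theta)^2}{n}-(\kappa-\gamma)\Big)>0.$$

If $g=0$, let $Y_o$ have length $\varepsilon$ in a new orthogonal direction, and put $h=f+\theta\varepsilon$. This is a certificate. The quantity $\|h\|^2$ increases by at least $2\theta\varepsilon\sum_v f_v$, while $\|Y\|^2$ increases by $\varepsilon^2$. So (5) holds for small $\varepsilon>0$.

Next take an optimal certificate $(\Phi,\Psi)$ on $\Gamma$ with $\sum_i\Phi_i=0$, and form the direct sum of its images under all automorphisms. By transitivity and scaling we may assume $|\Psi_i|=1$ and $|\Phi_i|=\theta$ for all $i$. At node $v$ of copy $i$ in $\Gamma\circ H$, define
$$F'_{iv}=h_v\Phi_i/\theta,\qquad Z'_{iv}=\Psi_i\otimes Y_v.$$
The certificate inequalities hold inside each copy. They hold on the core because $h_o=\theta|Y_o|$. Since $F'$ has mean zero,
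$$\operatorname{Var}F'=n\|h\|^2>\kappa n\|Y\|^2=\kappa\|Z'\|^2.$$
Lemma 2 gives $\kappa(\Gamma\circ H)>\kappa$. ∎

### *B. When the Core Is Faster*

A *routing* of $H$ is an orientation of its edges together with, for each node $v$, a random directed path from $v$ to $o$. The path of $o$ is empty. Let $R_{ev}$ be the probability that the path of $v$ uses $e$. The routing is *direct* if every nonempty path goes straight to $o$ from the first neighbor of $o$ that it meets.

A vector $s\ge0$ on the nodes produces the edge loads $J=Rs$. An *$s$-flow* is a family of Euclidean vectors $U_e$ with $|U_e|\le J_e$. No conservation law is imposed. Put
$$\partial U(v)=\sum_{e\text{ leaving }v}U_e-\sum_{e\text{ entering }v}U_e,\qquad D(U)=\sum_{v\ne o}|\partial U(v)|^2.$$

We first extract a routing from the optimal Petal network.

*Lemma 3.* There is a direct routing such that, for every $s\ge0$ and every $s$-flow $U$,
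$$n|\partial U(o)|^2+D(U)\le\kappa\sum_{v\ne o}s_v^2. \tag{6}$$

*Proof.* Take weights satisfying (1) with $\lambda=1/\kappa$. Apply the Perron–Frobenius theorem to each irreducible block of $L^D$. This gives a positive vector $f$ such that $\sigma=L^Df$ satisfies $f_v\le\kappa\sigma_v$ for all $v\ne o$. Set $f_o=\sigma_o=0$.

Orient each edge toward smaller $f$, breaking ties arbitrarily. Let $\ell_e$ be the drop of $f$ along $e$, and put $j_e=w_e\ell_e$. At $v\ne o$, the outgoing total of $j$ exceeds the incoming total by $\sigma_v>0$.

Let a path leave each node along an outgoing edge chosen with probability proportional to $j_e$. The value of $f$ strictly decreases, so the path ends at $o$. We have
$$R\sigma=j,\qquad \sum_eR_{ev}\ell_e=f_v.$$
The first identity follows by induction in order of decreasing $f$, and the second by telescoping.

The condition $L\preceq M_n$ says that the map $(y_e)\mapsto M_n^{-1/2}\partial(\sqrt{w_e}\,y_e)$ has norm at most one. Summing over edges of positive weight and using Cauchy–Schwarz, we obtain
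$$n|\partial U(o)|^2+D(U)\le\sum_e\frac{(Rs)_e^2}{w_e}\le\sum_e\frac{j_e}{w_e}\sum_{v\ne o}R_{ev}\frac{s_v^2}{\sigma_v}=\sum_{v\ne o}\frac{f_v}{\sigma_v}s_v^2.$$
This proves (6) for the present routing.

Now shorten each path by going straight to $o$ from the first neighbor of $o$ on it. Write an $s$-flow of the new routing as $\hat U_e=\hat J_ey_e$, with $|y_e|\le1$.

Consider an original path from $v$ that first meets the neighbors of $o$ at $i$. Let $\mu$ be $s_v$ times its probability. Place $\mu y_e$ on each of its edges $e$ before $i$, and $\mu y_{io}$ on every later edge. Summing over paths gives an $s$-flow $U$ of the original routing with $\partial U=\partial\hat U$. Hence (6) holds for the direct routing too. ∎

The central node is penalized in (6) only through $\partial U(o)$, and the vectors entering $o$ might cancel. The next lemma shows that they can be aligned at a small cost.

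*Lemma 4.* Fix a direct routing and $s\ge0$ with $T=\sum_{v\ne o}s_v>0$. Let $U$ satisfy $|U_e|=J_e$ for all $e$, and put $\rho=|\partial U(o)|/T$. Then there is an $s$-flow $U'$ with
$$|\partial U'(o)|=T,\qquad D(U')\ge D(U)-T^2\sqrt{1-\rho^2}.$$
If $H$ is bipartite, the last term can be omitted.

*Proof.* For each neighbor $i$ of $o$, write $J_i=J_{io}$ and $U_{io}=J_iy_i$, with $|y_i|=1$. Put $p_i=J_i/T$ and $\bar y=\sum_i p_iy_i$. Then
$$\sum_ip_i=1,\qquad|\bar y|=\rho,\qquad\sum_ip_i|y_i-\bar y|^2=1-\rho^2.$$
Every path through $i$ leaves by $io$, so the other edges at $i$ have total load at most $J_i$. Therefore $\partial U(i)=J_iy_i+A_i$ with $|A_i|\le J_i$.

All the $A_i$ lie within distance $T/2$ of one point $z$. If every $J_i\le T/2$, take $z=0$. If $J_1>T/2$, take $z=(1-T/(2J_1))A_1$. Then $|A_1-z|\le T/2$, and for $i\ne1$,
$$|A_i-z|\le J_i+J_1-T/2\le T/2.$$

Choose a neighbor $k$ with probability $p_k$, and obtain $U'$ by replacing every $U_{io}$ with $J_iy_k$. Then $|\partial U'(o)|=T$. Using $\sum_ip_i(y_i-\bar y)=0$, we get
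$$D(U)-\mathbb E\,D(U')=2T\sum_ip_i\langle A_i-z,\,y_i-\bar y\rangle\le T^2\sum_ip_i|y_i-\bar y|\le T^2\sqrt{1-\rho^2}.$$
Some choice of $k$ therefore works.

For bipartite $H$, take instead the scalars $U'_e=\pm J_e$, with the sign given by the color of the tail of $e$. Then $|\partial U'(v)|$ is the total load at $v$, which is at least $|\partial U(v)|$. ∎

*Proof of Theorem 2(b).* Fix the routing of Lemma 3. Add an edge numbered $0$, leading out of $o$, which will represent the core. Let $R^+$ be $R$ with a row of ones for this edge.

Let $B$ have the column $\delta_u-\delta_v$ for each edge $u\to v$, and the column $\delta_o$ for edge $0$. Then $BR^+=I$. Let $B_\theta$ be $B$ with column $0$ multiplied by $\theta$. We claim that
$$\|B_\theta U\|^2<\kappa\|s\|^2\quad\text{whenever }s\ge0,\ s\ne0,\ |U_e|\le(R^+s)_e\text{ for all }e. \tag{7}$$

Adding a separate orthogonal coordinate to each $U_e$ can only increase the left side, so assume $|U_e|=(R^+s)_e$. If $T=0$, the left side is $\gamma s_o^2<\kappa s_o^2$. Otherwise define $\rho$ and $D(U)$ from the restriction of $U$ to $H$, and put
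$$\xi=\sqrt{1-\rho^2},\qquad\beta=\frac{\kappa}{\kappa-\gamma}>1.$$
Applying (6) to the flow $U'$ of Lemma 4 gives
$$D(U)\le\kappa\sum_{v\ne o}s_v^2-nT^2+\xi T^2. \tag{8}$$

The root contributes at most $(\theta s_o+(\theta+\rho)T)^2$ to $\|B_\theta U\|^2$. Since $\theta^2/\kappa+1/\beta=1$, Cauchy–Schwarz bounds this by
$$\kappa s_o^2+\beta(\theta+\rho)^2T^2.$$
Also $(\theta+\rho)^2\le(\theta+1)(\theta+\rho^2)=(\theta+1)^2-(\theta+1)\xi^2$. Adding (8), we obtain
$$\|B_\theta U\|^2\le\kappa\|s\|^2+T^2\big(n^*-n+\xi-\beta(\theta+1)\xi^2\big).$$
Finally,
$$\xi-\beta(\theta+1)\xi^2\le\frac1{4\beta(\theta+1)}<\frac18.$$
This proves (7) when $n\ge n^*+1/8$. For bipartite $H$ the term $\xi T^2$ is absent from (8), so $n>n^*$ suffices.

It remains to turn (7) into weights. Consider the strictly feasible program
$$\min\ t\quad\text{s.t.}\quad\operatorname{diag}(r)\succeq B_\theta^TB_\theta,\qquad (R^+)^T\operatorname{diag}(r)R^+\preceq tI. \tag{9}$$
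In Gram form, its dual maximizes $\|B_\theta U\|^2$ over vectors $U_e$ and $S_v$ satisfying
$$\sum_v|S_v|^2=1,\qquad|U_e|=\Big|\sum_vR^+_{ev}S_v\Big|.$$
Apply (7) to a dual optimum, with $s_v=|S_v|$. It follows that (9) has a feasible point with $t<\kappa$. Its entries $r_e$ are positive by the first constraint.

Give $H$ the weights $w_e=1/r_e$ and put $c=1/r_0$. The first constraint of (9) is equivalent to
$$L+\gamma c\,\delta_o\delta_o^T=B_\theta\operatorname{diag}(r)^{-1}B_\theta^T\preceq I.$$
The second constraint and Cauchy–Schwarz give, for every $x$,
$$|x|^4=\langle B^Tx,R^+x\rangle^2\le x^T(L+c\,\delta_o\delta_o^T)x\cdot t|x|^2.$$
Thus $L+c\,\delta_o\delta_o^T\succeq I/t$.

Scale optimal weights on $\Gamma$ so that its nonzero Laplacian eigenvalues lie in $[c,\gamma c]$. The Laplacian of $\Gamma\circ H$ splits into the blocks $L+\mu\,\delta_o\delta_o^T$, one for each Laplacian eigenvalue $\mu$ of $\Gamma$. The blocks with $\mu\ne0$ have their spectra in $[1/t,1]$. By interlacing, so does $L$, apart from one zero eigenvalue. Hence $\kappa(\Gamma\circ H)\le t<\kappa$. ∎

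*Proof of Corollary 1 and Theorem 1.* Suppose $n\ge\gamma+(1+\theta)^2$. By (3), $\kappa-\gamma\ge(1+\theta)^2+1$. Therefore
$$n^*=(1+\theta)^2+\frac{\gamma(1+\theta)^2}{\kappa-\gamma}\le n-\frac{\theta^2}{(1+\theta)^2+1}\le n-\frac15,$$
and Theorem 2(b) applies.

If $\Gamma$ is vertex-transitive and $n\le(1+\theta)^2$, then $n<n^*$ for every leaf, and Theorem 2(a) applies. If $n>(1+\theta)^2$, take a long path as the leaf. By (3), $n^*$ tends to $(1+\theta)^2$ as the path grows, so the core is eventually faster by the bipartite case of Theorem 2(b).

Taking $\Gamma=K_n$ gives Theorem 1. ∎

### *C. Unequal Leaves*

We prove Theorem 3. Adding edges cannot increase $\kappa$, so assume that the core of $C$ is complete. Take an optimal certificate $(F,Z)$ on $P$ with $F_o=0$. Put
$$f_v=|F_v|,\qquad g=|Z_o|,\qquad\sigma_i=\sum_{v\in H_i}f_v.$$
Number the leaves so that $\sigma_1$ is largest, and let $\sigma=\sum_{i>1}\sigma_i$. By Lemma 2 it suffices to find a certificate $(F',Z')$ on $C$ with $\operatorname{Var}F'\ge\operatorname{Var}F$ and $\|Z'\|\le\|Z\|$.

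*Case 1: $\sigma_1\le\sigma$.* The $\sigma_i$ are the sides of a possibly degenerate polygon, so there are unit vectors $u_i$ with $\sum_i\sigma_iu_i=0$. Let $Y$ agree with $Z$ except that $Y_o=Z_o/2$. On $H_i$ put
$$F'_v=\max(f_v,g/2)\,u_i,\qquad Z'_v=u_i\otimes Y_v.$$
This is a certificate by the check in subsection A with $\theta=1$. Since $n\le4$,
$$\|Z'\|^2=\|Z\|^2+(n/4-1)g^2\le\|Z\|^2.$$
The map $\tilde F$ equal to $f_vu_i$ on $H_i$ has mean zero. For every constant $z$ we therefore have $\langle F'-z,\tilde F\rangle\ge\|\tilde F\|^2$. Cauchy–Schwarz gives $\operatorname{Var}F'\ge\|f\|^2\ge\operatorname{Var}F$.

*Case 2: $\sigma_1>\sigma$.* Let $S=\sum_{v\in H_1}F_v$. If $|S|<\sigma$, replace $F$ on $H_1$ by $(\sqrt{1-\alpha}\,F,\sqrt\alpha\,f)$, choosing $\alpha\in[0,1]$ so that the new sum has length $\sigma$. This preserves the norms $f_v$ and the edge inequalities. So we may write $S=|S|u$, with $|u|=1$ and $|S|\ge\sigma$.

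Define $\tilde F$ on $P$ to be this map on $H_1$ and $-f_vu$ elsewhere. Its sum is $(|S|-\sigma)u$. The sum is zero if the replacement was made. Otherwise it is no longer than $\sum_v F_v$, by the triangle inequality. Hence $\operatorname{Var}\tilde F\ge\operatorname{Var}F$, and the mean of $\tilde F$ is $\mu u$ with $\mu\ge0$.

In $C$, keep $(\tilde F,Z)$ on $H_1$. On every other leaf put $F'_v=-\max(f_v,g)u$, and let $Z'$ be zero at the root and equal to $Z$ elsewhere.

The edges from these roots into their leaves satisfy the certificate inequality because $f_v\le|Z_v|+g$ for neighbors $v$ of $o$. On each core edge the two lengths are both $g$ or both zero. Also $\|Z'\|=\|Z\|$.

Discarding the roots of $H_2,\dots,H_n$ cannot increase $\operatorname{Var}F'$, and it leaves the node set of $P$. On this set,
$$\operatorname{Var}F'\ge\operatorname{Var}\tilde F+2\langle\tilde F-\mu u,\,F'-\tilde F\rangle\ge\operatorname{Var}\tilde F.$$
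The last step holds because, at every node that moved, both factors are nonnegative multiples of $-u$. ∎

### *D. Negative Edge Weights*

*Proof of Theorem 4(a).* We show that negative weights do not improve (1) or (2). In a tree, test the lower inequality on the indicator of the nodes separated from $o$ by an edge. This shows that the edge has positive weight.

In a layered leaf, the same test shows that the total weight between two consecutive layers is positive. Spread each such total uniformly over the corresponding edges, and give weight zero to edges inside layers. The quadratic forms are unchanged on the space of vectors constant on layers. This space is invariant under the new matrices $L^D$, $M_n^{-1/2}LM_n^{-1/2}$ and $L+c\,\delta_o\delta_o^T$.

By Perron–Frobenius, the smallest eigenvalue of each matrix has a nonnegative eigenvector. The largest has an eigenvector that becomes nonnegative when signs are changed on odd layers. Neither is orthogonal to the invariant space, so both extreme eigenvalues occur in that space. Thus the new weights still satisfy (1) or (2). ∎

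*Proof of Theorem 4(b).* Let $ov$ be the only edge at the root, with weight $\omega$. Let $L'$ be the Laplacian of $H-o$, and put $E=\delta_v\delta_v^T$. Testing on indicators gives $\omega>0$, and in (2) also $\lambda<c<1$. Taking Schur complements at $o$ turns both (1) and (2) into
$$L'+\frac Er\succeq\lambda I,\qquad L'+\frac E{r-\ell}\preceq I,\qquad r>\ell.$$
For (1), $r=1/\omega$ and $\ell=n$. For (2),
$$r=\frac1\omega+\frac1{c-\lambda},\qquad\ell=\frac1{c-\lambda}+\frac1{1-c},$$
and the minimum of $\ell$ over $c$ is $4/(1-\lambda)$.

Decreasing $\ell$ preserves feasibility. If $n\le4$, then $n<4/(1-\lambda)$, so every $\lambda>0$ feasible for (2) is feasible for (1). If $n\ge5$, the optimal $\lambda$ in (1) is at most $1/6$ by (3). Then $4/(1-\lambda)<n$, so this $\lambda$ is feasible for (2). ∎

*Proof of Theorem 4(c).* We first build a graph $H_0$ with *heavy* and *light* nodes. A *link of conductance* $j/(4l)$ between two heavy nodes consists of $j$ internally disjoint paths. Along each path, $l$ light nodes alternate with $l-1$ new heavy nodes. The graph $H_0$ has:

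- heavy nodes $a,b,p,q,t$;
- links $aq$, $bp$, $qt$ of conductances $1/2$, $13/16$, $3/2$;
- a light root $o$ adjacent to $a$ and $b$;
- light nodes $z_1,z_2$, each adjacent to $p,q,t$.

Obtain $H_N$ by replacing $t$ with a clique of $N^2$ nodes and every other heavy node with a clique of $N$ nodes. All nodes of a clique inherit the light neighbors of the node they replace.

*The central node.* Define $F$ in the plane, constant on each clique, by $F_o=0$ and
$$F_q=(15\sqrt3,1),\qquad F_{z_1}=F_{z_2}=(15\sqrt3,-1),\qquad F_t=(16\sqrt3,0),$$
$$F_a=\tfrac45F_q,\qquad F_b=\tfrac45F_{z_1},\qquad F_p=\tfrac{12}{13}F_{z_1}.$$
Space the nodes of each link path equally between its ends.

Since $|F_q|=|F_{z_1}|=26$, one checks that every light node is equidistant from its neighbors. Let $Z$ equal this distance at each light node, and zero on the cliques. Then $|F_u-F_v|=|Z_u-Z_v|$ on every edge. A link of conductance $k$ spanning distance $d$ contributes $kd^2$ to $\sum_v Z_v^2$. Hence
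$$Z^TM_4Z=\tfrac14\big(\tfrac{104}5\big)^2+\tfrac12\big(\tfrac{26}5\big)^2+\tfrac{13}{16}\big(\tfrac{16}5\big)^2+\tfrac32\cdot2^2+2\cdot2^2=144.$$
Any real weights satisfying (1) with $n=4$ therefore give
$$768N^2\lambda\le\lambda\|F\|^2\le\sum w_{uv}|F_u-F_v|^2=Z^TLZ\le144.$$
Thus
$$\kappa_\pm(P_4(H_N))\ge16N^2/3. \tag{10}$$

*The complete core.* On $H_0$, give weight $1/2$ to link edges and $1/4$ to $oa$ and $ob$, and take $c=1/2$. Give $z_kp$, $z_kq$, $z_kt$ the weights
$$\tfrac{13}{20},\qquad-\tfrac25-\varepsilon,\qquad\tfrac34+\varepsilon.$$
Every light node then has diagonal entry one in $L+c\,\delta_o\delta_o^T$. Let $Q_\varepsilon$ be the quadratic form of this matrix, with each coordinate denoted by the name of its node. Put $z=(z_1+z_2)/2$.

The form $Q_0$ is strictly convex in $o$, the inner link nodes and $z_1-z_2$. Minimizing $Q_0-\frac3{16}t^2$ over these variables and completing squares leaves
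$$\tfrac1{16}(a-b)^2+\tfrac58\big(a-\tfrac45q\big)^2+\tfrac{15}{16}\big(b-\tfrac{13}{15}p\big)^2+\tfrac{169}{120}\big(p-\tfrac{12}{13}z\big)^2+\tfrac45\big(q+z-\tfrac{15}8t\big)^2.$$
So $Q_0-\frac3{16}t^2$ is positive semidefinite. Its kernel is a line, whose nonzero points satisfy $q=z_1=z_2\ne t$. At those points
$$Q_\varepsilon-Q_0=\varepsilon\sum_{k=1}^2\big((z_k-t)^2-(z_k-q)^2\big)$$
is positive for $\varepsilon>0$. Hence, for a small fixed $\varepsilon>0$, there is $\eta>0$ such that
$$Q_\varepsilon(x)\ge\tfrac3{16}x_t^2+\eta|x|^2\quad\text{for all }x. \tag{11}$$

Transfer these weights to $H_N$ by dividing each weight equally among the edges that replace it. Inside a clique of $k$ nodes use the weight $1/(2k)$. Vectors that are supported on one clique and sum to zero have eigenvalue $1/2+O(1/N)$.

On the orthogonal complement of these vectors, the Rayleigh quotient is $Q_\varepsilon(x)/\sum_v m_vx_v^2$, where $m_v\in\{1,N,N^2\}$ is the number of nodes replacing $v$. By (11), it is at least $(3/16+\eta)/N^2$ for large $N$. It is at most $1+o(1)$, because the light nodes are pairwise nonadjacent and have diagonal entries one. Therefore
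$$\kappa_\pm(K_4\circ H_N)\le\frac{(1+o(1))N^2}{3/16+\eta}.$$
For large $N$ this is smaller than the bound (10). ∎

## V. CONCLUSION

With nonnegative edge weights and identical leaves, the choice between the two Petal configurations depends only on the number of leaves. The central node is faster for up to four, and the complete core is faster from five on. Sparse cores such as the Petersen graph also beat the central node for every leaf.

With negative edge weights the rule persists for trees and layered leaves, but the case of four leaves can be reversed. We have not determined whether negative weights can reverse the comparison for any other number of leaves.
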